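# The Price of Different Measurement Matrices in Joint Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the noiseless recovery of $d$ jointly $s$-sparse vectors in $\mathbb R^n$, with Gaussian coefficients, from $m$ measurements each. Here $m>s\ge3$ are fixed and $n$ grows. Decoders have unlimited computing power but pay for communication between processors that hold different columns. With a common Gaussian matrix and $d\ge s$, logarithmic cost is known to suffice. We show that arbitrarily small differences between the matrices change this. For Gaussian matrices $\mathbf A+\varepsilon\mathbf E^{(i)}$ with $0<\varepsilon=o(1/\log n)$, $s\le d=O(\log n)$, and a slowly growing number of processors, the optimal cost is $\max\{1,n\varepsilon^{m-s}e^{-dJ_0}\}\,n^{o(1)}$, with an explicit constant $J_0$. We also determine the cost exponent for independent Gaussian matrices. The comparison shows that slightly different matrices can be much worse than both identical and independent ones. Finally, for independent Gaussian matrices and at least $2s^2$ processors, no decoder of sublinear cost has a failure probability decaying faster than exponentially in $d$. All lower bounds are unconditional.

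## I. Introduction

In the multiple measurement vector (MMV) problem [1], several vectors supported on one set $\mathcal S$ of size $s$ are observed through the same matrix. Motivated by time-varying measurement devices, Heckel and Bölcskei [2] studied the generalized MMV (GMMV) problem
$$
\mathbf y^{(i)}=\mathbf A^{(i)}\mathbf x^{(i)},\qquad \mathbf A^{(i)}\in\mathbb R^{m\times n},\quad i=0,\dots,d-1. \tag{1}
$$
Extending [3], [4], they analyzed $\ell_2/\ell_1$-minimization and a greedy algorithm, MOMP, for random coefficients. Under conditions on the matrices, and for fixed $s$, their failure bounds have the form $ne^{-cd}$. They concluded that different matrices do no harm and typically help.

Three improvements suggest themselves. One could seek recovery from far fewer than $\log n$ vectors, or faster than exponential decay. One could also try to extend the comparison of common and different matrices to other decoders.

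These questions are meaningful only if the decoder is restricted, because exhaustive search succeeds almost surely once $m>s$. For a common matrix, the first two improvements are available cheaply: the subspace method MUSIC [5]–[7] tests each column separately and almost surely succeeds from $s$ vectors. We ask whether different matrices admit anything comparable.

*Contributions.* We divide the columns among processors and count what they communicate. MOMP, MUSIC, and algorithms that scan the columns a few times with little memory are all cheap in this sense. For fixed $m$ and $s$ we prove the following.

- If $d$ is fixed and the $d$ versions of a column have a fixed joint density, recovery with probability tending to one needs cost of order $n$, even with two processors (Theorem 1).
- For a Gaussian matrix with small independent Gaussian perturbations, we find the exact cost exponent as a function of $d$ and of the perturbation size (Theorem 2). This is our main result.
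- For independent Gaussian matrices, we find the exact cost exponent and rule out superexponential decay at sublinear cost (Theorems 3 and 4).

Theorems 2–4 are informative once the number of processors is of order $s^2$ or more. Theorems 2 and 3 assume $d=O(\log n)$. Our results concern communication and random matrices. They are not lower bounds on running time, and they do not contradict the theorems of [2].

Earlier work on different matrices gives guarantees for correlation tests [8], [9], information-theoretic limits [9], [10], a threshold for the group lasso [11], and replica predictions at linear sparsity [12]. Information-theoretic converses cannot detect the present effect, since here $\mathcal S$ is determined by $\mathbf y^{(0)}$ alone. Communication lower bounds are known for sparse regression with distributed samples [13] and for several planted problems [14]. We are not aware of one that separates common from different matrices.

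Our basic inequality combines the rectangle property of protocols with superadditivity of relative entropy, as in the literature on set disjointness [15], [16]. The upper bounds use marginal screening in the spirit of [8], [17]. Theorem 4 uses the change of measure familiar from sphere-packing bounds. The work specific to (1) is to determine how much the measurements reveal about a single active column.

*Notation.* We write $|\cdot|$ for the Euclidean norm and for cardinality, and $\|\cdot\|$ for the spectral norm. The pseudo-inverse of $\mathbf B$ is $\mathbf B^\dagger$, and $\mathbf P_{\mathbf B}^\perp=\mathbf I-\mathbf B\mathbf B^\dagger$. Relative entropy and mutual information are $D(\cdot\|\cdot)$ and $I(\cdot\,;\cdot)$. Logarithms are natural. A Gaussian matrix has i.i.d. standard normal entries.

## II. Problem formulation

Fix $m>s$. The support $\mathcal S$ is a uniformly random $s$-subset of $\{0,\dots,n-1\}$. The entries of the $\mathbf x^{(i)}_{\mathcal S}$ are i.i.d. standard normal. The $l$th *atom* is the tuple of $l$th columns,
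$$\mathbf b_l=(\mathbf a_l^{(0)},\dots,\mathbf a_l^{(d-1)}),$$
and it is *active* if $l\in\mathcal S$. The atoms are i.i.d. with law $\mu$. Support, coefficients, and atoms are independent, and probabilities refer to all three.

The indices are divided into $t\ge2$ fixed blocks of size at most $\lceil n/t\rceil$. Each of $t$ processors knows the atoms in its block and the matrix $\mathbf Y=[\mathbf y^{(0)}\cdots\mathbf y^{(d-1)}]$.

**Definition 1.** A *protocol of cost $C$* makes at most $C$ entries on a public board. At each step, $\mathbf Y$ and the board determine one of two actions:

- a specified processor writes one bit, an arbitrary measurable function of what it knows;
- a specified atom is *posted*, with infinite precision.

Shared randomness is allowed. The protocol *recovers* the signals if it posts all active atoms and the $\mathbf x^{(i)}$ are correctly computed from $\mathbf Y$ and the board.

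Requiring the active atoms to be posted adds at most $s$ to the cost of a decoder that identifies $\mathcal S$. Our lower bounds will apply to posting even one active atom.

MOMP has cost $O(st\log n)$, since in each iteration every processor can name and post its best atom. An algorithm that makes $p$ passes over the atoms in a fixed order, storing $M$ bits and at most $M$ atoms, has cost $O(tpM\log n)$. A proximal gradient step for the group lasso costs $tmd$ times the word length, because the processors need only exchange their contributions to the products $\mathbf A^{(i)}\mathbf x^{(i)}$.

## III. Review of recovery with a common matrix

Suppose that $\mathbf a_l^{(i)}$ has a density for each $i$. Almost surely, $\mathcal S$ is then the only $s$-set whose columns in $\mathbf A^{(0)}$ span a space containing $\mathbf y^{(0)}$. Indeed, any other $s$-set spans a proper subspace and omits an active column. Hence every posted list containing $\mathcal S$ allows recovery, and cost $n$ always suffices.

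For a common matrix, much less is needed.

**Proposition 1** ([5]–[7]). *Let $\mathbf A^{(i)}=\mathbf A$ for all $i$, with $\mathbf A$ Gaussian, and let $d\ge s$. Almost surely, $l\in\mathcal S$ if and only if $\mathbf a_l$ lies in the column span of $\mathbf Y$.*

The reason is that the coefficient matrix has rank $s$, so $\mathbf Y$ and $\mathbf A_{\mathcal S}$ have the same span. The resulting protocol has cost $t+O(s\log n)$ and failure probability zero.

## IV. Main results

We first keep $d$ fixed and then let it grow. All proofs are in Section V.

### A. A fixed number of vectors

**Theorem 1.** *Fix $m>s\ge2$, $d\ge1$, $t\ge2$, and a law $\mu$ with a density on $\mathbb R^{md}$. As $n\to\infty$, every protocol of cost $o(n)$ posts an active atom with probability at most $t^{1-s}+o(1)$.*

The constant is exact. With probability $t^{1-s}+o(1)$ the whole support falls into one block, and its owner can find it by exhaustive search.

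The theorem covers $\mathbf A^{(i)}=\mathbf A+\varepsilon\mathbf E^{(i)}$ with independent Gaussian matrices and any fixed $\varepsilon>0$. For $d\ge s$, the cost therefore jumps from $O(\log n)$ at $\varepsilon=0$ to order $n$.

### B. Slightly different matrices

We next resolve this jump. With $\psi$ the digamma function, define
$$
\Delta=\psi\!\left(\tfrac s2\right)-\psi\!\left(\tfrac{s-1}2\right),\qquad J_0=\frac{m-s}{2}\,\Delta .
$$

**Theorem 2.** *Fix $m>s\ge3$ and $\delta>0$. Let $\mathbf A^{(i)}=\mathbf A+\varepsilon\mathbf E^{(i)}$, where $\mathbf A,\mathbf E^{(0)},\dots,\mathbf E^{(d-1)}$ are independent Gaussian matrices. Assume $0<\varepsilon=o(1/\log n)$ and $s\le d=O(\log n)$, and put*
$$
N=n\,\varepsilon^{m-s}e^{-dJ_0}. \tag{2}
$$
*As $n\to\infty$:*

*(a) Every protocol of cost at most $n^{-\delta}N$ posts an active atom with probability at most $\binom s2/t+o(1)$.*

*(b) Some protocol of cost $t+n^{\delta}\max\{1,N\}$ recovers the signals with probability $1-o(1)$.*

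The two factors that reduce the cost in (2) have different origins. The measurements locate the span of $\mathbf A_{\mathcal S}$ to accuracy about $\varepsilon$, which leaves a fraction $\varepsilon^{m-s}$ of the atoms as candidates. The perturbations then act as signatures that distinguish these candidates. Only the $m-s$ directions orthogonal to the span are useful for this, because a perturbation inside the span looks like a change of coefficients.

### C. Independent matrices

Let $J_\infty=I(\mathbf a_1;\sum_{k=1}^s x_k\mathbf a_k)$, where the $x_k\in\mathbb R$ and $\mathbf a_k\in\mathbb R^m$ are independent and standard normal.

**Theorem 3.** *Fix $m>s\ge3$ and $\delta>0$. For independent Gaussian $\mathbf A^{(i)}$ and $d=O(\log n)$, statements (a) and (b) of Theorem 2 hold with $N=ne^{-dJ_\infty}$.*

In particular, no decoder of cost $n^{o(1)}$ is reliable with $d\le(1-\delta)\log n/J_\infty$ vectors, provided $t>\binom s2$. The following estimates let us compare the two rates.

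**Proposition 2.** *Let $m>s\ge3$ and $\Lambda=(m+s-1)/s$. Then $\frac1{s-1}\le\Delta\le\frac1{s-2}$ and*
$$
\tfrac12(\Lambda-1-\log\Lambda)\le J_\infty\le\tfrac12\left(m\Delta-\log\Lambda+\tfrac3s\right).
$$

*The effect of diversity.* Take $\varepsilon=(\log n)^{-2}$ and let $t\to\infty$ with $t=n^{o(1)}$. To leading order, recovery at cost $n^{o(1)}$ needs the following numbers of vectors.

| Matrices | General $m>s$ | $m=s+1$ |
|---|---|---|
| identical | at most $s$ | at most $s$ |
| slightly different | $\log n/J_0$ | at least $2(s-2)\log n$ |
| independent | $\log n/J_\infty$ | at most $6.6\log n$ |

For $m=s+1$ and $s\ge6$, slightly different matrices are thus the worst of the three. They lose to independent matrices by a factor that grows linearly in $s$.

If we subsequently let $s\to\infty$ with $m/s\to\lambda$, then
$$J_0\to\tfrac12(\lambda-1),\qquad J_\infty\to\tfrac12\bigl(\lambda-\log(1+\lambda)\bigr).$$
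Independent matrices beat slightly different ones for $\lambda<e-1$ and lose to them for $\lambda>e-1$.

*The decay of the failure probability.* Our last result holds for every $d$, however large.

**Theorem 4.** *For $m>s\ge3$ there is a finite constant $E=E(m,s)$ with the following property. For independent Gaussian $\mathbf A^{(i)}$, all $n$ and $d$, and $t\ge2s^2$, every protocol of cost at most $n/(48s^2)$ posts no active atom with probability at least $\frac14e^{-Ed}$.*

For these matrices and decoders, exponential decay as in [2] is therefore the most one can hope for. With a common matrix, the failure probability is zero from $d=s$ on.

## V. Proofs

### A. Two general lemmas

List the active positions in random order as $j_1,\dots,j_s$, and put $\mathbf w_k=\mathbf b_{j_k}$. The tuple $(\mathbf Y,\mathbf w_1,\dots,\mathbf w_s)$, the positions, and the inactive atoms are independent. The first lemma uses only this independence, the uniformity of the positions, and the law of the inactive atoms. The law of the tuple may be arbitrary.

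**Lemma 1.** *Let $1\le r<s$. Suppose that for each $B\subseteq\{1,\dots,s\}$ with $1\le|B|\le r$ there is a probability law $q_B$ such that*
$$
\mathrm P[(\mathbf Y,\mathbf w_B)\in F]\le K\,(q_B\times\mu^{B})(F)+\eta\quad\text{for all measurable }F. \tag{3}
$$
*Then a protocol of cost $C$ posts an active atom with probability at most*
$$
\binom s{r+1}t^{-r}+s^r\sqrt{\eta+3rKC/n}.
$$

*Proof.* We may assume $C<n$, since $K+\eta\ge1$. Fix the shared randomness. Pad the protocol so that each of its $C$ steps writes one bit and posts one new atom. This only enlarges the posted set. We write $\mu$ also for its powers.

*Step 1: no active atoms.* Fix a value of $\mathbf Y$ and run the protocol on $n$ i.i.d. atoms of law $\mu$. Denote expectation in this experiment by $\mathbb E_0$.

An input produces the transcript $\tau$ exactly when its posted atoms agree with $\tau$ and its other atoms lie in a certain set $F_\tau$. This set is a product over the blocks, because each bit constrains only its writer's atoms.

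Apply Fubini's theorem to each of the finitely many sequences of bits and posted indices. It shows that $\tau$ has density $Z_\tau=\mu(F_\tau)$ with respect to $(\text{counting measure}\times\mu)^C$. The latter measure has total mass $2^C$, so
$$
\mathbb E_0\log(1/Z_\tau)\le\log\mathbb E_0[1/Z_\tau]\le C\log2 .
$$

For a set $U$ of unposted indices, let $f^\tau_U(\mathbf w)$ be the measure of the section of $F_\tau$ at $\mathbf b_U=\mathbf w$, divided by $Z_\tau$. This is a density of $\mathbf b_U$ given $\tau$, defined at every $\mathbf w$. If $U$ contains a posted index, put $f_U^\tau=0$.

Given $\tau$, the unposted atoms have relative entropy $\log(1/Z_\tau)$ with respect to $\mu$. Each index lies in at most $\binom{n-1}{k-1}$ sets of size $k$. Shearer's inequality for relative entropy with respect to a product measure [18] therefore gives
$$
\sum_{|U|=k,\ U\text{ unposted}}D(f_U^\tau\mu\,\|\,\mu)\le\binom{n-1}{k-1}\log\frac1{Z_\tau}.
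$$
We have $(1-f)_+^2\le2(f\log f-f+1)$ for $f\ge0$. Moreover, a uniformly random $k$-set $U$ contains a posted index with probability at most $kC/n$. Hence
$$
\mathbb E_U\mathbb E_0\int(1-f_U^\tau)_+^2\,d\mu\le(1+2\log2)\frac{kC}n\le\frac{3kC}n. \tag{4}
$$

*Step 2: inserting the active atoms.* Condition on $\mathbf Y$, the positions, and the $\mathbf w_k$. On transcripts with $Z_\tau>0$ that post no active atom, the density of $\tau$ is now $Z_\tau\prod_Bf^\tau_{j_B}(\mathbf w_B)$. Here $B$ runs over the groups into which the blocks divide the active atoms. Since $\prod f\ge1-\sum(1-f)_+$, the conditional probability of posting an active atom is at most
$$
\sum_B\mathbb E_0\bigl(1-f^\tau_{j_B}(\mathbf w_B)\bigr)_+ .
$$

Some group has more than $r$ members with probability at most $\binom s{r+1}t^{-r}$. Otherwise, we enlarge the sum to all nonempty $B$ with $|B|\le r$. There are at most $s^r$ of these.

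For each such $B$, let $G(\mathbf Y,\mathbf w_B)$ be the average of $\mathbb E_0(1-f^\tau_{j_B}(\mathbf w_B))_+^2$ over the positions. Then $0\le G\le1$, and (4) gives $\int G\,d\mu\le3rC/n$ for every $\mathbf Y$. Applying (3) to the level sets of $G$ yields $\mathbb EG\le\eta+3rKC/n$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 2.** *In the models of Theorems 2 and 3, suppose that a test of $(\mathbf Y,\mathbf b_l)$ accepts each active atom with probability $1-o(1)$ and each inactive atom with probability at most $p$. Then cost $t+O((1+np)\log^2n)$ suffices for recovery with probability $1-o(1)$.*

*Proof.* The processors in turn name and post their accepted atoms. By Markov's inequality, with probability $1-o(1)$ the list contains $\mathcal S$ and at most $(1+np)\log n$ other indices. The protocol stops if the list becomes longer. Recovery from the list was explained in Section III. ∎

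By symmetry, it suffices to consider $\mathbf w_1$. Theorems 2 and 3 thus follow from the lemmas once we establish two statements, with $\theta=\delta/2$:

- **(D)** Condition (3) holds for $B=\{1\}$, with $\eta=o(1)$ and $K=n^{1+\theta+o(1)}/N$.
- **(T)** There is a test as in Lemma 2 with $p\le Nn^{-1+\theta+o(1)}$.

### B. Proofs of Theorems 1 and 3

For Theorem 1, take $r=s-1$. Given $\mathbf w_B$ and the coefficients, $\mathbf Y$ has a Lebesgue density, because at least one other active atom enters with nonzero coefficients. Thus $(\mathbf Y,\mathbf w_B)$ has a density with respect to $q\times\mu^B$, where $q$ is standard normal.

This density does not depend on $n$. For every $\eta>0$, condition (3) therefore holds with some $K$ independent of $n$. Apply Lemma 1, let $n\to\infty$, and then let $\eta\to0$. ∎

For Theorem 3, let $\ell$ be the log-density of $(\mathbf Y,\mathbf w_1)$ with respect to the product of its marginals. It is a sum of $d$ i.i.d. terms with mean $J_\infty$, which is finite by Proposition 2. Since $d=O(\log n)$, the law of large numbers gives $|\ell-dJ_\infty|\le\theta\log n$ with probability $1-o(1)$. This proves (D).

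For (T), accept when $\ell\ge dJ_\infty-\theta\log n$. An inactive atom has $\mathbb Ee^\ell\le1$, so Markov's inequality gives the bound on $p$. ∎

### C. Proof of Theorem 2

We may take the $l$th atom to be $(\mathbf a_l,\mathbf e_l^{(0)},\dots,\mathbf e_l^{(d-1)})$, the tuple of $l$th columns of $\mathbf A$ and the $\mathbf E^{(i)}$. For (a), this only gives the processors more information. For (b), each processor can sample this tuple from its conditional law given $\mathbf b_l$, which produces the correct joint law with $\mathbf Y$.

Write $\boldsymbol\Phi=[\mathbf a_1\cdots\mathbf a_s]$ for the active columns of $\mathbf A$. Write $\mathbf w_1=(\mathbf a_1,\mathbf e)$, where $\mathbf e=(\mathbf e^{(i)})_i$.

*Step 1: removing the perturbation inside the span.* Condition on $\boldsymbol\Phi$ and consider one index $i$, which we suppress. Let $\mathbf x\in\mathbb R^s$ be the coefficient vector and $\sigma^2=|\mathbf x|^2-x_1^2$. Then
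$$
\mathbf y=\boldsymbol\Phi\mathbf x+\varepsilon\boldsymbol\nu,\qquad\boldsymbol\nu=x_1\mathbf e+\sigma\mathbf z,
$$
where $\mathbf x,\mathbf e,\mathbf z$ are independent and standard normal. Define the *reduced* observation
$$\mathbf y^\circ=\boldsymbol\Phi\mathbf x+\varepsilon\mathbf P_{\boldsymbol\Phi}^\perp\boldsymbol\nu .$$
The pairs $(\mathbf y,\mathbf e)$ and $(\mathbf y^\circ,\mathbf e)$ are the same function of $(\mathbf x+\varepsilon\boldsymbol\Phi^\dagger\boldsymbol\nu,\mathbf e,\boldsymbol\nu)$ and $(\mathbf x,\mathbf e,\boldsymbol\nu)$, respectively.

For fixed $(\mathbf e,\boldsymbol\nu)$, these triples differ by a translation of $\mathbf x$. The density $\pi$ of $(\mathbf x,\mathbf e,\boldsymbol\nu)$ is smooth off $\{\sigma=0\}$. That set has codimension at least two, so almost every line in a given direction misses it. Integrating along lines bounds the total variation distance by
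$$
\varepsilon\|\boldsymbol\Phi^\dagger\|\;\mathbb E\bigl[|\boldsymbol\nu|\,|\nabla_{\mathbf x}\log\pi|\bigr].
$$
Up to terms not involving $\mathbf x$,
$$\log\pi=-\tfrac12|\mathbf x|^2-m\log\sigma-\frac{|\boldsymbol\nu-x_1\mathbf e|^2}{2\sigma^2}.$$
Consequently,
$$
|\nabla_{\mathbf x}\log\pi|\le|\mathbf x|+\frac{|\mathbf e||\mathbf z|+|\mathbf z|^2+m}{\sigma},\qquad|\boldsymbol\nu|\le|\mathbf x|(|\mathbf e|+|\mathbf z|).
$$
The expectation is finite because $s\ge3$.

Sum over $i$, use $d\varepsilon\to0$, and average over $\boldsymbol\Phi$ by bounded convergence. Replacing every $\mathbf y^{(i)}$ by its reduced version then changes the law of $(\mathbf Y,\mathbf w_1)$ by $o(1)$ in total variation. We work with reduced observations from now on. The bound on $p$ below holds for every fixed $\mathbf Y$, so it is unaffected by this replacement.

*Step 2: the densities.* For a full-rank $m\times s$ matrix $\mathbf B$, put
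$$
\boldsymbol\xi_i=\mathbf B^\dagger\mathbf y^{(i)},\qquad \mathbf v_i=\varepsilon^{-1}\mathbf P_{\mathbf B}^\perp\mathbf y^{(i)},\qquad\sigma_i^2=|\boldsymbol\xi_i|^2-\xi_{i1}^2 .
$$
Given $\boldsymbol\Phi=\mathbf B$, the densities of $\mathbf Y$ with and without conditioning on $\mathbf e$ are
$$
p_{\mathbf B}(\mathbf Y|\mathbf e)=\prod_i\frac{c_\varepsilon\, e^{-|\boldsymbol\xi_i|^2/2}}{\sqrt{\det\mathbf B^T\mathbf B}\;\sigma_i^{m-s}}\exp\left(-\frac{|\mathbf v_i-\xi_{i1}\mathbf P_{\mathbf B}^\perp\mathbf e^{(i)}|^2}{2\sigma_i^2}\right),
$$
$$
p_{\mathbf B}(\mathbf Y)=\prod_i\frac{c_\varepsilon\, e^{-|\boldsymbol\xi_i|^2/2}}{\sqrt{\det\mathbf B^T\mathbf B}\;|\boldsymbol\xi_i|^{m-s}}\exp\left(-\frac{|\mathbf v_i|^2}{2|\boldsymbol\xi_i|^2}\right),
$$
where $c_\varepsilon=(2\pi)^{-m/2}\varepsilon^{s-m}$.

At $\mathbf B=\boldsymbol\Phi$, the logarithm of their ratio is a sum of $d$ i.i.d. integrable terms. In each term, the two quadratic contributions both have mean $(m-s)/2$ and cancel. The mean of a term is thus
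$$\tfrac{m-s}2\,\mathbb E\log(|\mathbf x|^2/\sigma^2)=J_0 .$$

Put $L=\log n$, and let $\mathbf X_0\in\mathbb R^{s\times s}$ consist of the first $s$ coefficient vectors. Let $\mathcal G$ be the event on which the following hold:

- $\|\boldsymbol\Phi\|\le L^{1/4}$, $\|\boldsymbol\Phi^\dagger\|\le L$, and $\|\mathbf X_0^{-1}\|\le L$;
- for every $i$, the quantities $|\mathbf x|$, $1/\sigma$, $|\mathbf e|$, and $|\boldsymbol\nu|$ of Step 1 are at most $L$;
- $\bigl|\log\bigl(p_{\boldsymbol\Phi}(\mathbf Y|\mathbf e)/p_{\boldsymbol\Phi}(\mathbf Y)\bigr)-dJ_0\bigr|\le\theta L$.

Since $d=O(L)$ and $\mathrm P[\sigma<1/L]=O(L^{-2})$, we have $\mathrm P[\mathcal G]\to1$.

*Step 3: stability.* Let $\rho=L^{-c}$, where $c$ is a sufficiently large constant. We claim that on $\mathcal G$, for large $n$, every matrix
$$
\mathbf B=\boldsymbol\Phi(\mathbf I+\mathbf G)+\varepsilon\mathbf H,\qquad\|\mathbf G\|,\|\mathbf H\|\le\rho, \tag{5}
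$$
satisfies
$$
\|\mathbf P_{\mathbf B}^\perp\boldsymbol\Phi\|\le2\varepsilon\rho,\qquad
\frac{p_{\mathbf B}(\mathbf Y|\mathbf e)}{p_{\boldsymbol\Phi}(\mathbf Y|\mathbf e)}\in[\tfrac12,2],\qquad\frac{p_{\mathbf B}(\mathbf Y)}{p_{\boldsymbol\Phi}(\mathbf Y)}\in[\tfrac12,2]. \tag{6}
$$

The first bound follows from $\mathbf P_{\mathbf B}^\perp\boldsymbol\Phi=-\varepsilon\mathbf P_{\mathbf B}^\perp\mathbf H(\mathbf I+\mathbf G)^{-1}$.

Next, $\|\mathbf B-\boldsymbol\Phi\|\le2L\rho$ and $\|\boldsymbol\Phi^\dagger\|\le L$. Passing from $\boldsymbol\Phi$ to $\mathbf B$ therefore changes the pseudo-inverse, the projector, the log-determinant, and each $\boldsymbol\xi_i$ by at most $\rho L^{O(1)}$. The implied exponents do not depend on $c$.

The same holds for $\mathbf v_i$, despite the division by $\varepsilon$. This follows from the first bound in (6) and the identity
$$
\mathbf v_i=\varepsilon^{-1}\mathbf P_{\mathbf B}^\perp\boldsymbol\Phi\,\mathbf x+\mathbf P_{\mathbf B}^\perp\mathbf P_{\boldsymbol\Phi}^\perp\boldsymbol\nu .
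$$
All these vectors have norm $L^{O(1)}$, and $|\boldsymbol\xi_i|\ge\sigma_i\ge1/(2L)$. Both log-densities thus change by at most $d\rho L^{O(1)}$, which is less than $\log2$ for large $c$. This proves (6).

*Step 4: proof of (D).* Define
$$
\bar p(\mathbf Y)=\mathbb E_{\mathbf a'}\,p_{[\mathbf a'\,\mathbf a_2\cdots\mathbf a_s]}(\mathbf Y),\qquad\mathbf a'\sim\mathcal N(0,\mathbf I_m).
$$
Consider the reference law under which $\mathbf a_2,\dots,\mathbf a_s$ are standard normal, $\mathbf Y$ has conditional density $\bar p$, and $\mathbf w_1\sim\mu$ is independent of them all. The actual law has density $p_{\boldsymbol\Phi}(\mathbf Y|\mathbf e)/\bar p(\mathbf Y)$ with respect to it.

Restrict the expectation defining $\bar p$ to the vectors
$$\mathbf a'=\mathbf a_1+\boldsymbol\Phi\mathbf g+\varepsilon\mathbf h,\qquad|\mathbf g|,|\mathbf h|\le\rho,\quad\boldsymbol\Phi^T\mathbf h=0 .$$
The corresponding matrices have the form (5). On $\mathcal G$, this set has volume at least $\varepsilon^{m-s}L^{-O(1)}$, and the Gaussian density on it is $n^{-o(1)}$. By (6),
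$$\bar p(\mathbf Y)\ge\varepsilon^{m-s}n^{-o(1)}p_{\boldsymbol\Phi}(\mathbf Y).$$
With probability $1-o(1)$, the density with respect to the reference law is therefore at most
$$\varepsilon^{s-m}e^{dJ_0}n^{\theta+o(1)}=n^{1+\theta+o(1)}/N .$$
Integrating out $\mathbf a_2,\dots,\mathbf a_s$ gives (D).

*Step 5: proof of (T).* The first $s$ columns of $\mathbf Y$ form a matrix $\mathbf Y_0=\boldsymbol\Phi\mathbf X_0+\varepsilon\mathbf V_0$. On $\mathcal G$, the entries of $\mathbf V_0$ and $\mathbf X_0^{-1}$ lie in $[-L,L]$.

Call $\mathbf B=(\mathbf Y_0-\varepsilon\mathbf V)\mathbf M$ a *candidate* if the entries of $\mathbf V\in\mathbb R^{m\times s}$ and $\mathbf M\in\mathbb R^{s\times s}$ are multiples of $\rho/L^2$ in $[-L,L]$, and the densities of Step 2 are defined. There are $L^{O(1)}$ candidates, and they depend only on $\mathbf Y$. Accept an atom $(\mathbf a,\mathbf e)$ if some candidate satisfies
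$$
|\mathbf P_{\mathbf B}^\perp\mathbf a|\le\varepsilon\qquad\text{and}\qquad\frac{p_{\mathbf B}(\mathbf Y|\mathbf e)}{p_{\mathbf B}(\mathbf Y)}\ge\tfrac14e^{dJ_0}n^{-\theta}. \tag{7}
$$

On $\mathcal G$, take the grid point nearest to $(\mathbf V_0,\mathbf X_0^{-1})$. It gives a candidate of the form (5), with $\mathbf G=\mathbf X_0(\mathbf M-\mathbf X_0^{-1})$ and $\mathbf H=(\mathbf V_0-\mathbf V)\mathbf M$. By (6), the active atom $\mathbf w_1$ is accepted.

For an inactive atom, fix $\mathbf Y$ and a candidate. The two events in (7) are independent. The first has probability $O(\varepsilon^{m-s})$. The second has probability at most $4e^{-dJ_0}n^\theta$, because the ratio has mean one over $\mathbf e$. A union bound over the candidates proves (T), and hence Theorem 2. ∎

### D. Proof of Proposition 2

The bounds on $\Delta$ follow from the concavity of $\psi$ and the identity $\psi(x+1)-\psi(x)=1/x$.

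Let $\mathbf y=\boldsymbol\Phi\mathbf x$, with $\boldsymbol\Phi\in\mathbb R^{m\times s}$ and $\mathbf x\in\mathbb R^s$ independent and Gaussian. Put
$$\boldsymbol\omega=\mathbf x/|\mathbf x|,\qquad\mathbf z=\boldsymbol\Phi\boldsymbol\omega,\qquad\mathbf u=\mathbf z/|\mathbf z|,\qquad\boldsymbol\Pi=\mathbf I-\boldsymbol\omega\boldsymbol\omega^T .$$
Given $\mathbf x$, the vector $\mathbf z$ is standard normal and independent of $\boldsymbol\Phi\boldsymbol\Pi$. Hence
$$
\boldsymbol\Phi=\mathbf u\mathbf g^T+\mathbf R,\qquad\mathbf g=|\mathbf z|\boldsymbol\omega+\boldsymbol\Pi\boldsymbol\zeta, \tag{8}
$$
where $\boldsymbol\zeta$ is an independent standard normal vector. Conditionally on the other variables, $\mathbf R$ has columns in $\mathbf u^\perp$, and its rows in an orthonormal basis of $\mathbf u^\perp$ are i.i.d. $\mathcal N(0,\boldsymbol\Pi)$.

By (8), $g_1=\langle\mathbf a_1,\mathbf y/|\mathbf y|\rangle$ has second moment $\Lambda$. If $\mathbf a_1$ and $\mathbf y$ were independent, it would be standard normal. Data processing and the maximum entropy property of the normal law give the lower bound on $J_\infty$.

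For the upper bound, note that $\omega_1$ is independent of $\mathbf z$, and also of $\mathbf a_1$. Data processing and the chain rule give
$$
J_\infty\le I(\mathbf a_1;\mathbf z)=I(\mathbf a_1;\mathbf z\,|\,\omega_1)-I(\omega_1;\mathbf a_1,\mathbf z)\le\tfrac m2\Delta-I(\omega_1;g_1).
$$
Since $(\mathbb E|\mathbf z|)^2\ge m-1$, the best linear estimate of $\omega_1$ from $g_1$ has mean squared error at most $1/(s\Lambda)$. The conditional differential entropy of $\omega_1$ is therefore at most $\frac12\log\frac{2\pi e}{s\Lambda}$.

The density of $\omega_1$ is at most $\sqrt{s/(2\pi)}\,e^{-(s-3)\omega_1^2/2}$, so its differential entropy is at least $\frac12\log\frac{2\pi}s+\frac{s-3}{2s}$. Thus $I(\omega_1;g_1)\ge\frac12\log\Lambda-\frac3{2s}$. ∎

### E. Proof of Theorem 4

Let $P$ be the law of $(\boldsymbol\Phi,\mathbf x)$ in Section V-D. We construct a law $Q$ with $D(Q\|P)<\infty$ under which each single column of $\boldsymbol\Phi$ is standard normal and independent of $\mathbf y=\boldsymbol\Phi\mathbf x$.

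*Step 1: construction.* At $\boldsymbol\omega=\mathbf 1/\sqrt s$, the entrywise square of $\boldsymbol\Pi$ is
$$\boldsymbol\Pi\circ\boldsymbol\Pi=(1-2/s)\mathbf I+\mathbf 1\mathbf 1^T/s^2 .$$
It is invertible, and $(\boldsymbol\Pi\circ\boldsymbol\Pi)\boldsymbol\gamma=\mathbf 1$ has the solution $\boldsymbol\gamma=\frac s{s-1}\mathbf 1$. On a small spherical cap around this point, the solution stays in $[\frac12,2]^s$ and all $\omega_k\ge1/(2\sqrt s)$. There the matrix $\boldsymbol\Gamma=\boldsymbol\Pi\operatorname{diag}(\boldsymbol\gamma)\boldsymbol\Pi$ has unit diagonal and satisfies $\frac12\boldsymbol\Pi\preceq\boldsymbol\Gamma\preceq2\boldsymbol\Pi$.

Draw independently a uniform unit vector $\mathbf u$, a uniform sign $\varsigma$, a uniform point $\boldsymbol\omega'$ of the cap, a standard normal $\boldsymbol\zeta\in\mathbb R^s$, and $\kappa$ uniform on $[1,2]$. Set
$$
\boldsymbol\omega=\varsigma\boldsymbol\omega',\qquad g_k=\varsigma|\zeta_k|,\qquad\mathbf x=\frac{\kappa\,\boldsymbol\omega}{\langle\boldsymbol\omega,\mathbf g\rangle},\qquad\boldsymbol\Phi=\mathbf u\mathbf g^T+\mathbf R,
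$$
with $\mathbf R$ as in (8) but with row covariance $\boldsymbol\Gamma$. This defines $Q$.

Then $\mathbf y=\kappa\mathbf u$. Given $\mathbf y$, each $g_k$ is standard normal, and the $k$th column of $\mathbf R$ is an independent standard normal vector in $\mathbf u^\perp$. So each column of $\boldsymbol\Phi$ has the required conditional law.

*Step 2: the divergence is finite.* Under both laws, $\mathbf u$ is uniform and independent of $(\mathbf x,\mathbf g)$. The conditional divergence of $\mathbf R$ is bounded, by the bounds on $\boldsymbol\Gamma$.

Put $h=\langle\boldsymbol\omega,\mathbf g\rangle>0$. On their supports, the densities of $(\boldsymbol\omega,\mathbf g,|\mathbf x|)$ under $P$ and $Q$ are proportional, respectively, to
$$
h^{m-1}e^{-|\mathbf g|^2/2}\,|\mathbf x|^{s-1}e^{-|\mathbf x|^2/2}\qquad\text{and}\qquad h\,e^{-|\mathbf g|^2/2}.
$$
Under $Q$, we have $|\boldsymbol\zeta|/(2\sqrt s)\le h\le|\boldsymbol\zeta|$ and $|\mathbf x|=\kappa/h$. The logarithm of the density ratio is therefore bounded in absolute value by a constant times $1+|\boldsymbol\zeta|^{-2}+\bigl|\log|\boldsymbol\zeta|\bigr|$. This is integrable for $s\ge3$, so $D_0=D(Q\|P)$ is finite.

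*Step 3: change of measure.* Draw the active columns and coefficients from $Q$, independently for each $i$. Then (3) holds with $r=1$, $K=1$, and $\eta=0$. Let $\mathcal F$ be the event that no active atom is posted. By Lemma 1 and the assumptions on $t$ and the cost, $\mathcal F$ has probability at least $1/2$ in this experiment.

Data processing for the indicator of $\mathcal F$ now gives
$$
dD_0\ge\tfrac12\log\frac1{\mathrm P[\mathcal F]}-\log2,
$$
where $\mathrm P$ refers to the original model. Hence $\mathrm P[\mathcal F]\ge\frac14e^{-2D_0d}$, and we may take $E=2D_0$. ∎
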